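# Above a critical external field, the landscape of sparse quadratic equations becomes trivial at a sharp threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the recovery of a $k$-sparse unit vector $x_0\in\mathbb R^n$ from $m$ Gaussian measurements $\lambda\langle c_i,x_0\rangle+(1-\lambda)\langle A_i,x_0x_0^T\rangle$. Cosse asked whether the linear terms trivialize the landscape of this problem, as an external field does for spherical spin glasses. We show that they do for least squares on the $\ell_1$ ball, and we compute the threshold
$$m_*=\Big(1+\frac{(1-\lambda)^2}{\lambda^2}\Big)\,2k\log\frac nk .$$
For flat signals and $\lambda\ge2-\sqrt2$, the signal is the only stationary point above $m_*$, while below $m_*$ there is a local minimum uncorrelated with it. For $\lambda\ge4/5$, trivialization above $m_*$ holds for every sparse signal. The critical field $2-\sqrt2$ is exact: for weaker fields, uncorrelated local minima survive beyond $m_*$. As $\lambda\to0$, removing them takes order $\lambda^{-4}k\log(n/k)$ measurements, although order $\lambda^{-2}k\log(n/k)$ suffices for efficient recovery.

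## 1 Introduction

### 1.1 Sparse quadratic systems, external field and trivialization

When $k\ll n$, $\ell_1$ minimization recovers a $k$-sparse vector from about $2k\log(n/k)$ Gaussian linear equations, and this constant is sharp [11]. For quadratic equations, the known efficient methods need order $k^2$ measurements when the nonzero entries have comparable sizes [2, 12, 13]. This is the square root bottleneck. Cosse [1] interpolated between the two problems through
$$b_i=\lambda\langle c_i,x_0\rangle+(1-\lambda)\langle A_i,x_0x_0^T\rangle,\qquad 1\le i\le m,$$
where all entries of $c_i$ and $A_i$ are independent standard Gaussians. We use the normalization in the abstract of [1].

The motivation comes from spherical spin glasses, which keep only two critical points once the external field exceeds an explicit value [3, 4]. The question raised in [1] is whether linear terms have the same effect on the recovery of structured signals. The theorem there concerns a semidefinite relaxation. It requires $m\gtrsim k^2(1-\lambda)^2/\lambda^2$, which is quadratic in $k$ for every fixed $\lambda<1$, and it does not describe critical points. The landscape result of the sequel [2], an overlap gap property, is for $\lambda=0$.

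We study the landscape of
$$f(x)=\frac1{2\lambda^2m}\sum_{i=1}^m\big(\lambda\langle c_i,x\rangle+(1-\lambda)\langle A_i,xx^T\rangle-b_i\big)^2$$
on $K=\{x:\|x\|_1\le R\}$, where $R=\|x_0\|_1$. A point $x\in K$ is *stationary* if $-\nabla f(x)$ lies in the normal cone $N_K(x)$. Every local minimum is stationary.

Earlier landscape results are of two kinds.

- **Without sparsity.** The Kac–Rice formula has been applied to linear least squares on the sphere [5]. It also gives sufficient conditions for trivialization of empirical risks when $m$ is proportional to $n$ [7, 8]. The ground state of an unstructured linear plus quadratic model was studied by the replica method in [6].
- **With sparsity.** Restricted convexity and uniform convergence control all stationary points of various losses, with unspecified constants [9, 10]. For phase retrieval, projected descent on $K$ converges from a good initialization [14].

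To our knowledge, no matching upper and lower thresholds were known for the trivialization of a sparse nonlinear system.

### 1.2 Main results

Throughout, $\lambda\in(0,1)$ is fixed, and $x_0$ is a deterministic unit vector with support $S$ of size $k$. We assume
$$k\to\infty,\qquad \frac kn\to0,\qquad \frac{m}{2k\log(n/k)}\to\alpha\in(0,\infty).$$
We call $x_0$ *flat* if $\sqrt k\|x_0\|_\infty\to1$. This is the maximally incoherent case of [1, 2]. A local minimum $x$ is *uninformative* if $\langle x,x_0\rangle=o(1)$. Put
$$\beta=\frac{2(1-\lambda)^2}{\lambda^2},\qquad \alpha_*=1+\frac\beta2,\qquad \lambda_c=2-\sqrt2 .$$
Then $\lambda\ge\lambda_c$ means $\beta\le1$, and $\lambda\ge4/5$ means $\beta\le1/8$.

**Theorem 1.** *Let $\alpha>\alpha_*$. Suppose either that $x_0$ is flat and $\lambda\ge\lambda_c$, or that $x_0$ is arbitrary and $\lambda\ge4/5$. With probability $1-o(1)$, $x_0$ is the only stationary point of $f$ on $K$. Moreover, projected gradient descent with a suitable constant step, started anywhere in $K$, is within $\varepsilon$ of $x_0$ after $O(n^3\log(n/\varepsilon))$ iterations.*

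**Theorem 2.** *Let $x_0$ be flat, and set*
$$\alpha_1=\alpha_*\ \text{ if }\lambda\ge\lambda_c,\qquad \alpha_1=\sqrt\beta\Big(\alpha_*+\frac{\beta-1}{2\beta}\Big)>\alpha_*\ \text{ if }\lambda<\lambda_c .$$
*If $\alpha<\alpha_1$, then with probability $1-o(1)$, $f$ has an uninformative local minimum on $K$.*

For flat signals, $\alpha_*$ is therefore the trivialization threshold if and only if $\lambda\ge\lambda_c$. In that range $\alpha_*\le3/2$. So $(3+\varepsilon)k\log(n/k)$ measurements suffice at field strengths where the guarantee of [1] needs order $k^2$.

For weak fields the oversampling factor is squared.

**Theorem 3.** *Let $x_0$ be flat.*

1. *For every $\varepsilon>0$ there is $\lambda_0>0$ with the following property. If $\lambda<\lambda_0$ and $\alpha\le(1-\varepsilon)\alpha_*^2$, then with probability $1-o(1)$, $f$ has an uninformative local minimum.*
2. *There is an absolute constant $C$ with the following property. If $\lambda\le\lambda_c$ and $\alpha\ge C\alpha_*^2$, then with probability $1-o(1)$ no stationary point satisfies $|\langle x,x_0\rangle|\le1/(4\beta)$.*

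These minima can be avoided by a good initialization.

**Proposition 1.** *For flat $x_0$, every $\lambda\in(0,1)$ and every $\alpha>\alpha_*$, one thresholding step followed by projected gradient descent converges to $x_0$ at the rate of Theorem 1, with probability $1-o(1)$.*

We do not determine the exact threshold for fixed $\lambda<\lambda_c$. Theorem 3 also does not exclude minima near $-x_0$.

The main difficulty is that a stationary point can spend its $\ell_1$ budget on very many tiny coordinates. Such a part vanishes in $\ell_2$, yet it changes both the residual and the gradient at leading order. Its effect on the gradient is a reaction term like the Onsager correction in spin glasses [19]. We compute this term exactly, and we show that false coordinates of size $k^{-1/2}$ carry no mass as long as the curvature of the loss exceeds it.

Section 2 proves Theorem 1, and Section 3 proves Theorem 2. Section 4 proves Theorem 3 and Proposition 1.

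## 2 A unique stationary point in the strong field setting

### 2.1 Proof outline

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb R^T$ for the vectors supported on $T$. Let
$$L=\log(n/k),\qquad t=\sqrt{2L/m},\qquad\text{so that}\quad t\sqrt k\to\alpha^{-1/2}.$$
Define $\phi(x)=(x,\sqrt{\beta/2}\,x\otimes x)$ and $\xi(s)=s+\beta s^2/2$. Then $\langle\phi(x),\phi(y)\rangle=\xi(\langle x,y\rangle)$.

Let $M$ have rows $(c_i,A_i)/\sqrt m$, and write
$$F(x)=M\phi(x)=Hx+Q(x,x),\qquad \Delta(x)=\phi(x)-\phi(x_0),\qquad G(x)=M\Delta(x),$$
with $Q$ symmetric and bilinear. Thus $f=\frac12\|G\|^2$. Let $D_x$ be the derivative of $\phi$ at $x$, and let $J_x=MD_x=H+2Q(x,\cdot)$.

To a point $x$ we attach the parameters
$$\rho=\|x\|^2,\quad q=\langle x,x_0\rangle,\quad r=\|x-x_0\|,\quad \ell=t\|x_{S^c}\|_1,\quad V=1+\beta\rho,\quad\sigma=\|\Delta(x)\| .$$
Direct computation gives $\sigma^2=\xi(\rho)-2\xi(q)+\alpha_*$ and
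$$\|D_xh\|^2=V\|h\|^2+\beta\langle x,h\rangle^2,\qquad\langle\phi(y),D_xh\rangle=\langle y,h\rangle(1+\beta\langle y,x\rangle).\tag{1}$$

For $p=(c,w)\in\mathbb R\times\mathbb R^T$ and $z\in\mathbb R^{T^c}$, put
$$|p|^2=c^2+\beta\|w\|^2,\qquad W_pz=cHz+2Q(w,z).$$
For fixed $T$ and $p$, the matrix $W_p$ has independent $N(0,|p|^2/m)$ entries.

The proof rests on three propositions, proved in Section 2.2. Constants may depend on $\alpha$ and $\beta$.

**Proposition 2.** *Fix $\varepsilon\in(0,1)$ and $C>1$. With probability $1-o(1)$ the following hold, simultaneously for all $T\supseteq S$ with $|T|\le Ck$.*

*(a) For all $z,z'\in\mathbb R^n$, with $C_0$ independent of $\varepsilon$ and $C$,*
$$\|Hz\|\le C_0(\|z\|+t\|z\|_1),\qquad\|Q(z,z')\|\le C_0\big(\|z\|\|z'\|+t\|z\|_1\|z'\|+t\|z\|\|z'\|_1\big).$$

*(b) For all $p$ and all $z\in\mathbb R^{T^c}$, $\ \|W_pz\|\le|p|\big((1+\varepsilon)t\|z\|_1+C'\|z\|\big)$, where $C'=C'(\varepsilon,C)$.*

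*(c) For all $p$ and all unit $u\in\mathbb R^m$, some $z\in\mathbb R^{T^c}$ has $t\|z\|_1\le1$, $\|z\|\le\varepsilon$ and $\langle u,W_pz\rangle\ge(1-\varepsilon)|p|$.*

*(d) For all $x,y,h\in\mathbb R^T$ with $\|x\|,\|y\|\le C$ and $\|G(y)\|,\|\Delta(y)\|\ge1/C$,*
$$\Big|\frac{\langle G(y),J_xh\rangle}{\|G(y)\|}-\frac{\langle\Delta(y),D_xh\rangle}{\|\Delta(y)\|}\Big|\le\big(t\sqrt{|T\setminus S|}+\varepsilon\big)\|D_xh\| .$$

Part (c) is a form, with sharp constant, of the $\ell_1$ quotient property of Gaussian matrices [16].

Write $|\partial f|(x)=\operatorname{dist}(0,\nabla f(x)+N_K(x))$.

**Proposition 3.**

*(a) Fix $\varepsilon$, $C$ and one set $T\supseteq S$ with $|T|\le Ck$. With probability at least $1-e^{-cm}$, for all $x\in K$ with $\|x\|\le C$ and all $|\nu|\le C$,*
$$\|M(\phi(x)-\nu\phi(x_0))\|\ge\|\phi(x)-\nu\phi(x_0)\|-t\|x_{T^c}\|_1\sqrt V-\varepsilon .$$

*(b) There is $C_1$ such that, with probability $1-o(1)$, all $x\in K$ with $\|x\|\ge C_1$ satisfy $|\partial f|(x)\ge\|G(x)\|\ge\|x\|$. When $\alpha,\beta\ge1$, $C_1$ is an absolute constant.*

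*(c) If $\alpha>1$, there are $\delta_0,c>0$ such that, with probability $1-o(1)$, all $x\in K$ with $r\le\delta_0$ satisfy $cr\le\|G(x)\|\le r/c$ and $|\partial f|(x)\ge c\|G(x)\|$.*

A diagonal argument gives events of probability $1-o(1)$ on which these estimates hold for each fixed $(\varepsilon,C)$ once $n$ is large. Here Proposition 3(a) is taken with $T=S$. We work on these events, so the rest of the proof of Theorem 1 is deterministic.

For $x\ne x_0$ put $a=(q-\rho)/r$ and $b=(1-q)/r$. Then $b=a+r$, $|b|\le1$, and
$$\rho=1-b^2+a^2,\qquad\sigma^2=r^2\Sigma,\qquad\Sigma=V+\beta(b^2-r^2/2)\ge1 .$$
For $x\in K$ we have $\|x_{S^c}\|_1\le R-\|x_S\|_1$, and hence
$$\ell\le t\sqrt k\,\min(1,r).\tag{2}$$
Also $V\le\Sigma(1+\beta r^2/2)$, so $V\min(1,r^2)\le\alpha_*\sigma^2$. Proposition 3(a) therefore gives $\|G(x)\|\ge(1-\sqrt{\alpha_*/\alpha})\sigma-o(1)$ on bounded parts of $K$. Together with parts (b) and (c), this shows that for every $\beta$ and every $\alpha>\alpha_*$,
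$$\|G(x)\|\ge c\|x-x_0\|\qquad(x\in K).\tag{3}$$

Our goal is the inequality
$$|\partial f|(x)\ge\|G(x)\|/n\qquad(x\in K).\tag{4}$$
Suppose it fails along a sequence $x=x_n$. By Proposition 3, $\|x\|\le C_1$ and $r\ge\delta_0$. Pass to a subsequence along which $\rho,q,\ell$ converge, and use the same letters for the limits of all parameters.

Put $u=G(x)/\|G(x)\|$ and $\gamma=J_x^Tu$. The failure of (4) gives
$$\|\gamma+\tau v\|\le1/n\quad\text{for some }\tau\ge0\text{ and }v\in\partial\|x\|_1\text{ with }\tau\|x\|_1=\tau R.\tag{5}$$

**Proposition 4.** *Let $\alpha>\alpha_*$ and let $x$ be such a sequence. Suppose that*
$$\mu:=\frac V\sigma-\frac{\beta\ell}{\sqrt V}>0 .$$
*Then, along a subsequence, there are sets $T\supseteq S$ with*
$$\|x_{T^c}\|\to0,\qquad\langle\gamma,x_{T^c}\rangle\to-\ell\sqrt V,\qquad\Big\|\gamma_T-\mu x_T+\frac{1+\beta q}{\sigma}x_0\Big\|\to0 .$$

The second term of $\mu$ is the reaction term mentioned in the introduction.

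By (5), $\langle\gamma,x_T\rangle\le o(1)$ and $\langle\gamma,x-x_0\rangle\le o(1)$. When $\mu>0$, Proposition 4 turns these inequalities into
$$\sigma\mu\rho\le q(1+\beta q),\qquad r^2(V+\beta ab)\le\frac{\sigma\ell}{\sqrt V}(V-\beta ar).\tag{6}$$
If $V+\beta ab>0$, the second inequality and (2) give
$$\alpha\le\Gamma:=\frac\Sigma V\Big(\frac{V-\beta ar}{V+\beta ab}\Big)^2 .$$
We reach a contradiction by checking that $\mu>0$, $V+\beta ab>0$ and $\Gamma\le\alpha_*$.

**The bound on $\Gamma$ when $a\ge0$ and $\beta\le1$.** Put $V_0=1+\beta(1-b^2)$, $\beta'=\beta b^2/V_0\le\beta$ and $s=a/b\in[0,1)$. Dividing each factor of $\Gamma$ by $V_0$ gives
$$\Gamma=\frac{1+\frac{\beta'}2(1+s)^2}{1+\beta's^2}\cdot\frac{Y^2}{X^2},\qquad X=1+\beta's+\beta's^2,\quad Y=1-\beta's+2\beta's^2 .$$
We have $1+\frac{\beta'}2(1+s)^2\le(1+\frac{\beta'}2)X$, and
$$X(1+\beta's^2)-Y^2=\beta's(3-2s)+\beta'^2s^2(5s-3s^2-1)\ge\beta's-\beta'^2s^2\ge0 .$$
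Hence $\Gamma\le1+\beta'/2\le\alpha_*$.

**Flat signals, $\beta\le1$.** Flatness gives $R/\sqrt k\to1$ and $\|x_0-\operatorname{sign}(x_0)/\sqrt k\|\to0$. Since $|q|\le\|x_S\|_1\|x_0\|_\infty$, it also gives
$$\ell\le(1-|q|)/\sqrt\alpha+o(1).\tag{7}$$
Moreover
$$\sigma^2\le\xi(\rho)+\alpha_*+2|q|\le(1+|q|)^2\alpha_*(1+\xi(\rho)).$$
Thus $\beta^2\ell^2\sigma^2<1+\beta\xi(\rho)\le V^3$, which says that $\mu>0$.

By Proposition 4 and (5), $\mu x_T$ is the soft thresholding, at level $\tau$, of $\frac{1+\beta q}\sigma x_0+o(1)$. Soft thresholding is 1-Lipschitz. So $x$ is within $o(1)$ of a multiple of $\operatorname{sign}(x_0)$, and $\rho=q^2$. Since $|q|\le1$, the first inequality of (6) forces $q\ge0$. Hence $a=q(1-q)/r\ge0$, and the previous bound applies.

**Arbitrary signals, $\beta\le1/8$.** Let $B=\beta\sigma\ell/\sqrt V$, so that $\sigma\mu=V-B$. From $\sigma\le\sqrt{\rho V}+\sqrt{\alpha_*}$ and (2) we get $B\le\beta(1+\sqrt\rho)\le\beta(2+\rho)$. Thus $\sigma\mu\ge3/4$. Now (6) and $q^2\le\rho$ give $q\ge\rho/2$ and $\rho\le4$.

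It remains to treat $a<0$. The first inequality of (6) reads $(\rho-q)(V+\beta q)\le B\rho$. With (2), this gives
$$V|a|\le\beta\rho r\sqrt{\Sigma/(\alpha V)} .$$
Since $\Sigma\le2V$, we obtain $|a|\le r$, that is, $0\le b\le r$. Then $\Sigma\le V+\beta b^2/2\le\alpha V$, so $V|a|\le\beta\rho r$. As $r=b+|a|$, it follows that
$$|a|\le\beta\rho b,\qquad r\le Vb .$$

Put $\zeta=\beta^2\rho b^2\le1/16$. Then $a^2\le\rho\zeta$, so $\rho(1-\zeta)\le1-b^2$. This implies $\zeta\le\beta^2/2$ and $Vb^2\le1$. Both $\beta|a|r$ and $\beta|a|b$ are at most $V\zeta$. Hence $V+\beta ab>0$ and
$$\Gamma\le\Big(1+\frac{\beta b^2}{2V}\Big)\Big(1+\frac{4\zeta}{(1-\zeta)^2}\Big)\le\alpha_*-\frac{\beta\rho}{2V}\Big[1+\beta-\zeta-\frac{8\beta\alpha_*}{(1-\zeta)^2}\Big].$$
The bracket is nonnegative, because $8\beta\le1$ and $(1-\zeta)^2(1+\beta-\zeta)\ge1+\beta-4\zeta\ge\alpha_*$.

This proves (4) in both cases. By (3) and (4), $x_0$ is the only stationary point.

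**Convergence of descent.** We use the standard argument from a Łojasiewicz inequality [18]. By Proposition 2(a), $\nabla f$ is $\Lambda$-Lipschitz on $K$ with $\Lambda=O(n)$. The step $x^+=P_K(x-\nabla f(x)/\Lambda)$ satisfies
$$f(x)-f(x^+)\ge\tfrac\Lambda2\|x^+-x\|^2,\qquad|\partial f|(x^+)\le2\Lambda\|x^+-x\| .$$
With (4) this gives $f(x)\ge(1+\frac1{4\Lambda n^2})f(x^+)$. Since $f=O(k^2)$ on $K$, inequality (3) completes the proof of Theorem 1. ∎

### 2.2 Auxiliary results

We use Gaussian concentration and the Slepian and Sudakov–Fernique inequalities in their usual forms [17]. For a standard Gaussian vector $g\in\mathbb R^n$, the bound $\mathbb E(|g_1|-s)_+^2\le e^{-s^2/2}$ gives
$$\mathbb E\operatorname{dist}\big(g,[-\sqrt{2L},\sqrt{2L}]^n\big)\le\sqrt k .\tag{8}$$
We also use $\binom nj\le(en/j)^j\le e^{jL+k}$.

#### 2.2.1 Proof of Proposition 2

(a) For $k\le s\le n$, the $s$-sparse unit vectors have a $1/4$-net of size $e^{O(sL)}$. Concentration and a union bound give $\|Hz\|,\|Q(z,z')\|=O(1+t\sqrt s)$ for all such $s$ and all $s$-sparse unit vectors $z,z'$.

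By sorting coordinates, any $z$ is a sum of $s$-sparse blocks whose norms add up to at most $\|z\|+\|z\|_1/\sqrt s$. Now take
$$s=\Big\lceil\max\big(k,\ \|z\|_1^2/\|z\|^2,\ \|z'\|_1^2/\|z'\|^2\big)\Big\rceil .$$

(b) Fix $T$, a pair $p$ with $|p|=1$, and a unit vector $u$. The vector $g=\sqrt m\,W_p^Tu$ is standard Gaussian. By (8), with probability at least $1-e^{-s^2/2}$,
$$\langle g,z\rangle\le\sqrt{2L}\|z\|_1+(\sqrt k+s)\|z\|\quad\text{for all }z .$$
There are $e^{O(m)}$ choices of $T$ and of points in $\delta$-nets for $u$ and $p$. So $s=O(\sqrt m)$ works for all of them. By bilinearity in $(u,p)$, passing from the nets to the spheres costs a factor $(1-\delta)^{-2}$.

(c) Take the same $g$. For large $n$, the number of $j$ with $|g_j|\ge(1-\varepsilon/3)\sqrt{2L}$ is binomial with mean at least $ke^{\varepsilon L/3}/2$. It is at least $s=\lceil kL^2\rceil$, except with probability $\exp(-ke^{\varepsilon L/3}/16)$. This allows a union bound over $e^{O(m)}$ choices.

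Put $z_j=\operatorname{sign}(g_j)/(ts)$ on $s$ of these coordinates, and $z_j=0$ elsewhere. Then $t\|z\|_1=1$, $\|z\|=O(1/L)$ and $\langle u,W_pz\rangle\ge1-\varepsilon/3$. By (b), the bilinear form $(u,p)\mapsto\langle u,W_pz\rangle$ has norm at most 2. Nets of mesh $\varepsilon/6$ therefore suffice.

(d) Fix $x,y,h$. Write $\psi=D_xh=c\,\Delta(y)/\|\Delta(y)\|+\psi^\perp$ with $\psi^\perp\perp\Delta(y)$. The difference in (d) has the law of
$$c\big(\|g\|/\sqrt m-1\big)+\|\psi^\perp\|\,g'/\sqrt m ,$$
where $(g,g')\in\mathbb R^{m+1}$ is standard Gaussian. This function is $\|\psi\|/\sqrt m$-Lipschitz and has mean $O(\|\psi\|/m)$. Its absolute value therefore exceeds $(t\sqrt j+\varepsilon/2)\|\psi\|$ with probability at most $2e^{-jL-m\varepsilon^2/9}$.

There are at most $e^{jL+k}$ sets $T$ with $|T\setminus S|=j$. Nets of mesh $1/L$ for $x$, $y$ and $h/\|h\|$ have size $e^{O(k\log L)}=e^{o(m)}$. So the bound holds on all the nets. By (a), the expressions involved are $O(1)$-Lipschitz on the stated domain. Since $\|D_xh\|\ge\|h\|$, the approximation error is absorbed in $\varepsilon$. ∎

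#### 2.2.2 Proof of Proposition 3

Let $\mathsf w(\Omega)=\mathbb E\sup_{\psi\in\Omega}\langle g,\psi\rangle$. We use Gordon's theorem [15] in the following form. If $s$ is fixed and all elements of a bounded set $\Omega$ have norm at least $s$, then with probability at least $1-e^{-cm}$,
$$\inf_{\psi\in\Omega}\|M\psi\|\ge s-\mathsf w(\Omega)/\sqrt m-\varepsilon.\tag{9}$$
The usual statement is for subsets of a sphere. Projection onto the ball of radius $s$ is a contraction and reduces (9) to that case.

For $|T|=O(k)$, (8) gives
$$\mathsf w\{x:\|x\|\le C,\ t\|x_{T^c}\|_1\le\ell_0\}\le(\ell_0+o(1))\sqrt m.\tag{10}$$

(a) On the ball $\|x\|^2\le\rho_0$,
$$\|\phi(x)-\phi(x')\|^2\le(1+\beta\rho_0)\|x-x'\|^2+\tfrac\beta4(\|x\|^2-\|x'\|^2)^2 .$$
Consider the vectors $\phi(x)-\nu\phi(x_0)$ with $\|x\|^2\le\rho_0$, $t\|x_{T^c}\|_1\le\ell_0$ and $|\nu|\le C$. The last term above and the parameter $\nu$ each add $O(1)$ to their width. By Sudakov–Fernique and (10), this width is at most $(\ell_0\sqrt{1+\beta\rho_0}+o(1))\sqrt m$. Apply (9) to those of norm at least $s$, for $(\rho_0,\ell_0,s)$ in a fine finite grid.

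(b) The map $w\mapsto w\otimes w$ is $\sqrt2$-Lipschitz on the unit sphere. Apply (9) to the image of $\{\|w\|=1,\ t\|w\|_1\le1/4\}$. This gives $\|Q(x,x)\|\ge\sqrt{\beta/8}\,\|x\|^2$ for $x\in K$ with $\|x\|\ge4tR$.

We also have $\|Hx\|=O(1+\|x\|)$ and $\|F(x_0)\|\to\sqrt{\alpha_*}$. Hence
$$\|G(x)\|\ge\|x\|+\|Hx\|+2\|F(x_0)\|$$
once $\|x\|\ge C_1$, where $C_1$ is absolute if $\alpha,\beta\ge1$. Since $J_xx=2G(x)+2F(x_0)-Hx$, we get $\langle\nabla f(x),x\rangle\ge\|G(x)\|^2$. To conclude, take $x'=0$ in the inequality
$$|\partial f|(x)\,\|x-x'\|\ge\langle\nabla f(x),x-x'\rangle\qquad(x'\in K).\tag{11}$$

(c) For $h=x-x_0$ we have $\|h_{S^c}\|_1\le\sqrt k\|h\|$. By (1) and (10), the unit vectors $D_{x_0}h/\|D_{x_0}h\|$ have width at most $(\alpha^{-1/2}+o(1))\sqrt m$. So (9) gives $\|J_{x_0}h\|\ge c\|h\|$.

Proposition 2(a) gives $\|J_{x_0}h\|=O(\|h\|)$ and $\|Q(h,h)\|=O(\|h\|^2)$. The claims follow from
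$$G(x)=J_{x_0}h+Q(h,h),\qquad J_xh=G(x)+Q(h,h),$$
and from (11) with $x'=x_0$. ∎

#### 2.2.3 Proof of Proposition 4

By (3), $\|G(x)\|$ is bounded away from zero.

**Step 1: the multiplier.** Fix $\varepsilon$ and let $T=S\cup\{j:|x_j|>\varepsilon t\}$. Then $|T|=O_\varepsilon(k)$ and $\|x_{T^c}\|^2=O(\varepsilon)$. Take $z$ from Proposition 2(c) with $p=(1,x_T)$. By Proposition 2(a),
$$\langle\gamma,z\rangle=\langle u,W_pz\rangle+2\langle u,Q(x_{T^c},z)\rangle\ge\sqrt V-O(\sqrt\varepsilon).$$
Since $t\|z\|_1\le1$ and $\varepsilon$ is arbitrary, (5) gives
$$\tau\ge(\sqrt V-o(1))\,t.\tag{12}$$

**Step 2: separation of scales.** Pass to a subsequence along which
$$t\sum_{j\notin S}|x_j|\,1\{|x_j|\le t/i\}$$
converges for every integer $i\ge1$. Let $\ell_2$ be the infimum of these limits, and let $\ell_1=\ell-\ell_2$.

Let $z$ be the restriction of $x$ to $\{j\notin S:|x_j|\le\varepsilon_nt\}$, where $\varepsilon_n\to0$ so slowly that $t\|z\|_1\to\ell_2$. Then $\|z\|\to0$. Steps 2 to 4 show that $\ell_1=0$.

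Fix a small $\varepsilon>0$. On the remaining coordinates outside $S$, put $h_j=\operatorname{sign}(x_j)\min(|x_j|,\varepsilon t)$. Put $h_j=0$ elsewhere. Write
$$d=h+z,\qquad y=x-d,\qquad\omega=t\|h\|_1 .$$
Coordinates larger than $t/i$ contribute $O(\varepsilon i)$ to $\omega$. By the definition of $\ell_2$, it follows that $\limsup_n\omega\to0$ as $\varepsilon\to0$.

Until the end of Step 4, $o(\varepsilon)$ denotes a term $E$ with $\varepsilon^{-1}\limsup_n|E|\to0$ as $\varepsilon\to0$. We have
$$\|h\|^2\le\varepsilon\omega=o(\varepsilon),\qquad\langle y,h\rangle=\varepsilon t\|y_{S^c}\|_1=\varepsilon\ell_1+o(\varepsilon).\tag{13}$$
By Proposition 2(a), $\|Q(d,d)\|^2=o(\varepsilon)$.

Now $G(y)=G(x)-J_xd+Q(d,d)$, and (5) gives $\langle u,J_xd\rangle=-\tau\|d\|_1+o(1)$. So $\|G(y)\|\ge\langle u,G(y)\rangle$ is bounded away from zero. Put $u'=G(y)/\|G(y)\|$. Then
$$\langle u'-u,J_xd\rangle=-\tfrac12\big(\|G(x)\|+\|G(y)\|\big)\|u'-u\|^2+\langle u'-u,Q(d,d)\rangle\le\frac{\|Q(d,d)\|^2}{2\|G(x)\|}.$$
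Combining this with (12) gives
$$\langle u',J_{y+d}\,d\rangle\le-(\omega+\ell_2)\sqrt V+o(\varepsilon).\tag{14}$$
The point of replacing $u$ by $u'$ is that $u'$ is the residual direction of a vector with $O_\varepsilon(k)$ nonzero entries.

**Step 3: rounding.** We may assume in (13) and (14) that every entry of $h$ lies in $\{0,\pm\varepsilon t\}$. To see this, we round at random, as in Maurey's sparsification argument.

Independently for each $j$, replace $h_j$ by $\varepsilon t\operatorname{sign}(h_j)$ with probability $|h_j|/(\varepsilon t)$, and by $0$ otherwise. The error $e$ is centered, with $\operatorname{Var}e_j\le\varepsilon^2t^2$ and $\sum_j\operatorname{Var}e_j\le\varepsilon\omega$. The product $\langle y,h\rangle$ does not change, and the change of $\omega$ is centered with variance $o(1)$. The left side of (14) changes by
$$\langle J_{y+2d}^Tu',e\rangle+2\langle u',Q(e,e)\rangle .$$

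By Proposition 2(a), the $k$ largest entries of $J_{y+2d}^Tu'$ have Euclidean norm $O(1)$, so the other entries are $O(k^{-1/2})$. The first term thus has variance $O(1/k)$.

The second term is a quadratic form in $e$ with bounded coefficients. Bounding its diagonal part in $L^1$ and the rest in $L^2$ shows that its expected absolute value is $O(\varepsilon\omega)=o(\varepsilon)$. Some outcome of the rounding therefore preserves (13) and (14).

**Step 4: comparison with the entropy of the support.** Let $T=S\cup\operatorname{supp}h$. Then $y,h\in\mathbb R^T$ and $z\in\mathbb R^{T^c}$. After rounding,
$$\|h\|^2=\varepsilon\omega,\qquad t^2|T\setminus S|=\omega/\varepsilon .$$
We expand
$$J_{y+d}\,d=J_{y+h}h+W_{(1,y+2h)}z+2Q(z,z).$$
The last term is $o(1)$.

For the middle term, (13) gives $1+\beta\|y+2h\|^2=V+2\beta\varepsilon\ell_1+o(\varepsilon)$. So Proposition 2(b) yields
$$\|W_{(1,y+2h)}z\|\le\ell_2\sqrt V+\varepsilon\frac{\beta\ell_1\ell_2}{\sqrt V}+o(\varepsilon).$$

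For the first term, put $V'=1+\beta\|y+h\|^2=V+o(\varepsilon)$. By (1) and (13),
$$t\sqrt{|T\setminus S|}\,\|D_{y+h}h\|=\Big(\omega^2V'+\frac{\beta\omega}\varepsilon\langle y+h,h\rangle^2\Big)^{1/2}\le\omega\sqrt V+\varepsilon\frac{\beta\ell_1^2}{2\sqrt V}+o(\varepsilon),$$
$$\frac{\langle\Delta(y),D_{y+h}h\rangle}{\|\Delta(y)\|}=\varepsilon\frac{\ell_1V}\sigma+o(\varepsilon).$$
By Proposition 2(d), $\langle u',J_{y+h}h\rangle$ is at least the second quantity minus the first, up to $o(1)$.

Insert these bounds into (14). The terms $(\omega+\ell_2)\sqrt V$ cancel. Dividing by $\varepsilon$, and letting $n\to\infty$ and then $\varepsilon\to0$, we obtain
$$\ell_1\Big(\frac V\sigma-\frac{\beta(\ell_2+\ell_1/2)}{\sqrt V}\Big)\le0 .$$
The factor in parentheses is at least $\mu>0$. Hence $\ell_1=0$.

**Step 5: the reaction term.** Since $\ell_1=0$, for each fixed $\varepsilon$ only $o(k)$ coordinates outside $S$ exceed $\varepsilon t$. Let $\varepsilon_n\to0$ slowly enough, and redefine
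$$T=S\cup\{j:|x_j|>\varepsilon_nt\},\qquad y=x_T,\qquad z=x_{T^c}.$$
Then $|T\setminus S|=o(k)$, $\|z\|\to0$ and $t\|z\|_1\to\ell$.

By Proposition 2(b), the linear map $Z:p\mapsto W_pz$ has norm at most $\ell+o(1)$ for the Hilbert norm $|\cdot|$. The pair $p_0=(1,y)$ has $|p_0|\to\sqrt V$. By (5) and (12),
$$\langle u,Zp_0\rangle=\langle\gamma,z\rangle+o(1)\le-\ell\sqrt V+o(1).$$
So the Cauchy–Schwarz inequality is asymptotically an equality. This forces
$$\langle\gamma,z\rangle\to-\ell\sqrt V,\qquad Zp_0=-\ell\sqrt V\,u+o(1),\qquad Z^*u=-\frac\ell{\sqrt V}\,p_0+o(1).$$
In particular, $G(y)=G(x)-Zp_0+o(1)$ has direction $u+o(1)$ and norm bounded away from zero.

Proposition 2(d) and (1) now give, uniformly over unit vectors $w\in\mathbb R^T$,
$$\langle\gamma,w\rangle=\langle u,J_yw\rangle+\langle u,Z(0,w)\rangle=\frac{\langle Vy-(1+\beta q)x_0,w\rangle}\sigma-\frac{\beta\ell}{\sqrt V}\langle y,w\rangle+o(1).$$
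This is the claimed formula for $\gamma_T$. ∎

## 3 Spurious minima in the setting $\alpha<\alpha_1$

### 3.1 Proof outline

The following lemma, proved in Section 3.2, shows that the correction in Proposition 3(a) is attained.

**Lemma 1.** *Let $T\supseteq S$ with $|T|=O(k)$, let $y\in\mathbb R^T$ be bounded, and let $\ell_0\ge0$ be bounded. Put*
$$E=\|G(y)\|-\ell_0\sqrt{1+\beta\|y\|^2}.$$
*On the events of Proposition 2, there is $z\in\mathbb R^{T^c}$ with $t\|z\|_1\le\ell_0$, $\|z\|\to0$ and $\|G(y+z)\|\le E_++o(1)$. If $\limsup E<0$, one can take $G(y+z)=0$.*

We produce local minima through the following observation. Let $\Theta$ be a continuous map from $K$ to a fixed closed subset of a finite-dimensional space. Let $\Psi$ be a fixed continuous function with a strict local minimum at a point $\Theta_0$ of that set. Suppose that:

- $\|G(x)\|\ge\Psi(\Theta(x))-o(1)$, uniformly for $\Theta(x)$ near $\Theta_0$;
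- some $x\in K$ has $\Theta(x)\to\Theta_0$ and $\|G(x)\|\le\Psi(\Theta_0)+o(1)$.

Minimize $f$ over the preimage of a small compact neighborhood of $\Theta_0$. The minimizer satisfies $\Theta(x)\to\Theta_0$. For large $n$ it is therefore a local minimum of $f$ on $K$.

Here we take $\Theta=(q,\rho)$ and
$$\Psi(q,\rho)=\sqrt{\xi(\rho)-2\xi(q)+\alpha_*}-(1-|q|)\sqrt{(1+\beta\rho)/\alpha}.$$
Proposition 3(a) and (7) give the first condition.

Let $\rho_0$ minimize $\Psi(0,\cdot)$ on $[0,\infty)$. This minimum is isolated, by analyticity. Let $y$ be $\sqrt{\rho_0}$ times a fixed coordinate vector outside $S$. Then $t\|y\|_1\to0$ and $\|G(y)\|^2\to\xi(\rho_0)+\alpha_*$. Apply Lemma 1 with $\ell_0=t(R-\|y\|_1)$.

If $\Psi(0,\rho_0)<0$, we obtain a zero of $f$ in $K$ that is orthogonal to $x_0$, and we are done. Otherwise the second condition holds at $\Theta_0=(0,\rho_0)$.

It remains to show that $\Theta_0$ is a strict local minimum. The derivatives of $\Psi$ there in the directions $\pm q$ are $\sqrt{V/\alpha}\mp1/\sigma$. So it suffices to prove $\sigma^2V>\alpha$, where
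$$V=1+\beta\rho_0,\qquad\sigma^2=\alpha_*+\frac{V^2-1}{2\beta}.$$

If $\beta\le1$, then $\sigma^2V\ge\alpha_*>\alpha$.

If $\beta>1$, then $\sigma^2V$ increases with $V$, while $\beta^2\sigma^2/V^3$ decreases. Both equal $\alpha_1$ at $V=\sqrt\beta$. The condition $\partial_\rho\Psi(0,\rho_0)\ge0$ reads $\beta^2\sigma^2/V^3\le\alpha$. Since $\alpha<\alpha_1$, this forces $V>\sqrt\beta$. Hence $\sigma^2V>\alpha_1>\alpha$.

This proves Theorem 2. ∎

### 3.2 Auxiliary results

*Proof of Lemma 1.* Let $V=1+\beta\|y\|^2$. Take $\varepsilon_n\to0$ slowly enough for Proposition 2(c) to hold with $\varepsilon_n$, and define the norm
$$N(z)=\max(t\|z\|_1,\ \|z\|/\varepsilon_n).$$
Fix $\varepsilon\in(0,1/2)$ and put $\kappa=\sqrt V-\varepsilon$. Minimize
$$\|G(y+z)\|+\kappa N(z)\quad\text{over }z\in\mathbb R^{T^c}\text{ with }N(z)\le2\|G(y)\|+1 .$$
Comparison with $z=0$ shows that the minimizer has $N(z)\le\|G(y)\|/\kappa$. In particular it is interior.

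Suppose $G(y+z)\ne0$, and let $u$ be its direction. Proposition 2(a) and (c) give $z'$ with $N(z')\le1$ and
$$\langle u,J_{y+z}z'\rangle\ge\sqrt V-o(1)>\kappa .$$
A small step along $-z'$ then lowers the objective, a contradiction. So $G(y+z)=0$.

For $s\in[0,1]$ it follows that
$$G(y+sz)=(1-s)G(y)-s(1-s)Q(z,z)=(1-s)G(y)+o(1).$$
Take $s=\min(1,\kappa\ell_0/\|G(y)\|)$ and let $\varepsilon\to0$ slowly. ∎

## 4 The weak field setting

### 4.1 Proof of Theorem 3

For part 1, Theorem 2 lets us assume $\alpha_*\le\alpha\le(1-\varepsilon)\alpha_*^2$. We look for a false support with two properties. Its internal interactions should make it stable, and its interactions with $x_0$ should cancel the external field.

**Choice of the support.** Fix $\eta>0$ and $\theta\in[0,\pi/4)$, to be specified below. Let $k'=\lfloor\eta^2/t^2\rfloor$. For $I\subset S^c$ with $|I|=k'$, put $w_I=1_I/\sqrt{k'}$ and
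$$\psi_I=\Big(0,\ \cos\theta\;w_I\otimes w_I-\frac{\sin\theta}{\sqrt2}\,(w_I\otimes x_0+x_0\otimes w_I)\Big).$$
These are unit vectors orthogonal to $\phi(x_0)$. Let $u_0=F(x_0)/\|F(x_0)\|$ and $X_I=\langle u_0,M\psi_I\rangle$.

The $X_I$ are jointly Gaussian with variance $1/m$. With $\omega=\langle w_I,w_{I'}\rangle\in[0,1]$, their covariances are
$$(\omega^2\cos^2\theta+\omega\sin^2\theta)/m\le\omega/m .$$
By Slepian's inequality, $\max_IX_I$ stochastically dominates $\max_I\langle g,w_I\rangle/\sqrt m$. The latter is the sum of the $k'$ largest among $n-k$ standard Gaussians, divided by $\sqrt{k'm}$, and it tends to $\eta$. There are at most $e^{m\eta^2/2+o(m)}$ sets $I$, so a union bound gives the matching upper bound. Thus $\max_IX_I\to\eta$ in probability.

**The landscape near this support.** With $g'$ an independent standard Gaussian, let
$$M_I=M+(g'/\sqrt m-X_I)\,u_0\psi_I^T .$$
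Conditionally on $F(x_0)$, this resamples one Gaussian coordinate of $M$. So $M_I$ has the law of $M$ and is independent of $X_I$.

Consider a property of $(I,M_I)$ that fails with probability at most $e^{-cm}$ for each $I$. The probability that it fails for some $I$ with $X_I\ge\eta-o(1)$ is at most
$$e^{m\eta^2/2+o(m)}\,e^{-m\eta^2/2+o(m)}\,e^{-cm}\to0 .$$
For the maximizing set $I$, we may therefore apply Proposition 3(a) to $M_I$ with $T=S\cup I$. We may also use concentration of $\|M_I\psi\|$ for a vector $\psi$ determined by $I$.

Write $s=\langle x,w_I\rangle$. Since $u_0=M_I\phi(x_0)/\sqrt{\alpha_*}+o(1)$, on bounded sets we have
$$G(x)=M_I\big(\phi(x)-\nu\phi(x_0)\big)+o(1),\qquad\nu=1-\eta\sqrt{\frac\beta{2\alpha_*}}\,\big(s^2\cos\theta-\sqrt2\,sq\sin\theta\big).$$
Also $t\|x_I\|_1\ge\eta s-o(1)$. Hence $\|G(x)\|\ge\Psi(q,s,\rho)-o(1)$, where now
$$\Psi(q,s,\rho)=\sqrt{\xi(\rho)-2\nu\xi(q)+\nu^2\alpha_*}-\Big(\frac{1-|q|}{\sqrt\alpha}-\eta s\Big)\sqrt{1+\beta\rho},\qquad\rho\ge s^2 .$$

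Let $s_0>0$ satisfy $\eta s_0<\alpha^{-1/2}$ and $\Psi(0,s_0,s_0^2)>0$. Lemma 1, applied to $y=s_0w_I$, shows that the lower bound is attained at $(0,s_0,s_0^2)$. By the observation in Section 3.1, it suffices to make such a point a strict local minimum of $\Psi$.

**Choice of $\eta$ and $\theta$.** This step is deterministic, and its limits refer to $\beta\to\infty$. Rescale by
$$s=\alpha^{-1/6}\hat s,\qquad\rho=\alpha^{-1/3}\hat\rho,\qquad\eta=\alpha^{-1/3}\hat\eta .$$
Uniformly for $\alpha_*\le\alpha\le\alpha_*^2$, we have $\alpha\to\infty$ and $\beta\alpha^{-1/3}\to\infty$. Taylor expansion gives
$$\frac{\Psi(0,s,\rho)-\sqrt{\alpha_*}}{\sqrt{\beta/2}\;\alpha^{-2/3}}\ \longrightarrow\ \hat\Psi(\hat s,\hat\rho)=\frac{\hat\rho^2}2-\hat\eta\hat s^2\cos\theta-(1-\hat\eta\hat s)\sqrt{2\hat\rho}.$$
The convergence is in $C^2$ on compact subsets of $\{\hat\rho>0\}$, uniformly in $\theta$ and in bounded $\hat\eta$.

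Choose $\chi\in(0,1)$ and $\theta_0<\pi/4$ with $2\chi^2\sin^2\theta_0>1-\varepsilon$. For $\theta\in[0,\theta_0]$ put
$$\hat s_\theta=\Big(\frac1{\sqrt2}-\chi(\sqrt2-\cos\theta)\Big)^{1/3}>0,\qquad\hat\eta=\frac\chi{\hat s_\theta}.$$
The function
$$\hat\Psi(\hat s,\hat s^2)=\tfrac12\hat s^4+\hat\eta(\sqrt2-\cos\theta)\hat s^2-\sqrt2\,\hat s$$
has positive second derivative and is minimal at $\hat s_\theta$. At that point,
$$\partial_{\hat\rho}\hat\Psi=\hat\eta\big(\cos\theta-1/\sqrt2\big)>0 .$$
So for large $\beta$, the function $s\mapsto\Psi(0,s,s^2)$ has a strict local minimum $s_0(\theta)$ that is continuous in $\theta$. There, $\Psi>0$, $\partial_\rho\Psi>0$ and $\eta s_0=(\chi+o(1))\alpha^{-1/2}$.

At $q=0$, the $q$-derivative of the first square root in $\Psi$ vanishes when
$$\sqrt{\beta\alpha_*}\;\eta s_0\sin\theta=1 .$$
The left side is $0$ at $\theta=0$. At $\theta=\theta_0$ it is at least $(1+o(1))\sqrt2\,\chi\sin\theta_0/\sqrt{1-\varepsilon}$, which exceeds 1. Choose $\theta$ so that equality holds.

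The term $|q|\sqrt{(1+\beta\rho)/\alpha}$ then dominates the dependence on $q$. Near $(0,s_0,s_0^2)$, for some $c>0$,
$$\Psi(q,s,\rho)\ge\Psi(0,s,s^2)+c|q|+c(\rho-s^2).$$
This point is a strict local minimum, which proves part 1.

**Part 2.** Here $\alpha,\beta\ge1$. By Proposition 3(b), we may assume $\|x\|\le C_1$, an absolute constant. The matrix deviation inequality [17, Theorem 9.1.1] states that
$$\mathbb E\sup_{\psi\in\Omega}\big|\|M\psi\|-\|\psi\|\big|\le\frac C{\sqrt m}\,\mathbb E\sup_{\psi\in\Omega}|\langle g,\psi\rangle| .$$
The maps $x\mapsto\Delta(x)\pm D_x(x-x_0)$ have norm and Lipschitz constant $O(\sqrt\beta)$. Apply the inequality to their images and use (10), concentration and polarization. Uniformly in $x$, with $C$ absolute, this gives
$$\langle\nabla f(x),x-x_0\rangle\ge V(\rho-q)+(1+\beta q)(1-q)-\frac{C\beta}{\sqrt\alpha}-o(1).$$
If $|q|\le1/(4\beta)$, the first term is at least $-5/16$ and the second is at least $3/4$. The right side is thus positive once $\alpha/\beta^2$ exceeds an absolute constant. By (11), $x$ is then not stationary. ∎

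### 4.2 Proof of Proposition 1

Let $y=H^TF(x_0)$, which can be computed from the data. Proposition 2(d), applied at the origin with $T=S$, gives $\|y_S-x_0\|\to0$. Conditionally on $F(x_0)$, the other entries of $y$ are independent centered Gaussians with variance $(\alpha_*+o(1))/m$.

Fix $\kappa\in(\sqrt{\alpha_*/\alpha},1)$ and keep only the entries with $|y_j|\ge\kappa/\sqrt k$. By flatness, the entries lost on $S$ have norm $o(1)$. The entries kept outside $S$ have conditional expected squared norm
$$(n/k)^{1-\kappa^2\alpha/\alpha_*+o(1)}\to0 .$$
Projecting the result onto $K$ gives a point at distance $o(1)$ from $x_0$. By Proposition 3(c), $f=o(1)$ at this point.

Projected gradient descent does not increase $f$. By (3), it therefore stays within $\delta_0$ of $x_0$. There Proposition 3(c) gives (4), and the descent argument of Section 2.1 applies. ∎
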